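# Why is Top-$K$ Recommendation Efficient under Competing Creators? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Li, Nekipelov, Wang and Xu (2023) showed that when content creators compete for user engagement under top-$K$ recommendation, the Price of Anarchy is less than $1+1/c(\beta,K)$. Here $\beta$ measures the noise in user decisions and $c$ is an explicit function. Their argument combines submodularity of the welfare, a telescoping sum over enlarged sets of creators, and a case analysis of derivatives.

We give a short, self-contained proof with the same constant for all $\beta\ge 0$ and $K\ge 1$. Comparing each deviation with the last item on a user's list replaces submodularity and telescoping. Writing $c$ as a quotient of two monotone quantities replaces the case analysis. The proof also closes a small gap in the original justification of the strict inequality.

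## 1. Introduction

> *"... we must go to the margin to study the action of those forces which govern the value of the whole."*
>
> — Alfred Marshall, *Principles of Economics*, 8th edition, 1920.

A recommender system (RS) that shows each user the $K$ most relevant items also influences what gets produced. Creators may crowd into popular topics and leave smaller audiences unserved. Yao et al. (2023a) modeled this competition as the *competing content creation game* and proved that the damage is limited. If creators are paid by engagement and users follow the logit Random Utility (RU) model, the Price of Anarchy (PoA) over coarse correlated equilibria is less than $1+1/c(\beta,K)$.

In this work, we prove their theorem from two observations. The first concerns the last slot of a user's list. Give each item the weight $\exp(\text{relevance}/\beta)$, and let $t$ be the weight in that slot. A creator who deviates to an item of weight $t+x$, with $x>0$, is certain to be recommended. At the same time, no other strategy profile can raise the total weight of the list by more than the sum of these excesses $x$. The same numbers therefore bound the payoffs of deviations from below and the welfare loss from above. The second observation is that the ratio between a deviator's payoff bound and her term in the loss bound is a rational function divided by a weighted average. Both parts are monotone, which identifies the worst ratio as $c(\beta,K)$.

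The complete proof is Appendix A, and it uses no result of the original paper. As a by-product, we show that the constant is exactly optimal whenever $K\le e^{1/(2\beta)}$. So the proof could not have been shortened by aiming at a tidier, larger constant.

## 2. Related Work

The closest work is Yao et al. (2023a), to whom the model, Theorem 1 and the smoothness parameters $(c,c)$ are due. We refer to the numbering of their arXiv version. They extend the welfare to sets of between $n-1$ and $2n$ items, adding a default item when a list is too short. They then prove that this set function is monotone and submodular, compare payoffs with marginal contributions, and telescope. We need none of these steps. Our Lemma 2 is the inequality they extract from their Lemma 5. They prove it by differentiating twice and treating $K=1$, $K\in\{2,3,4\}$ and $K\ge5$ separately, whereas we use one identity that covers all $K$. Finally, they obtain strictness from their Proposition 2, which says that an additional creator always strictly increases welfare. This fails when the new item enters no user's list, so we justify strictness differently.

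Later studies of creator competition consider the design of rewards (Yao et al., 2023b), platform interventions (Yao et al., 2024) and proportional sharing of payoffs (Xu et al., 2024). We know of no other proof of Theorem 1.

Our tools are classical. The passage from an inequality about unilateral deviations to a bound for all coarse correlated equilibria is the smoothness argument of Roughgarden (2015), which the original proof also uses. Its precursors include Vetta (2002) and Blum et al. (2008). The creator utility in Lemma 1 reflects an invariance property of the logit model (Anas and Feng, 1988), and we derive it through powers of a distribution function, as in Fosgerau et al. (2018). Bounding a sum of $K$ numbers by $Kt$ plus their excesses over $t$ is standard in optimization (Ogryczak and Tamir, 2003). The same split into threshold and excess appears in prophet inequalities (Samuel-Cahn, 1984).

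## 3. The Model of Creator Competition

We recall the game $\mathcal G$ of Yao et al. (2023a). They embed users and content in $\mathbb R^d$, but the embedding plays no role here.

1. **Users and players.** There are $m$ users and $n$ players (creators). Player $i$ chooses an item $s_i$ from a possibly infinite set $\mathcal S_i$. A profile is $\mathbf s=(s_1,\dots,s_n)$, and $\mathbf s_{-i}$ omits player $i$.

2. **Relevance.** Item $s_i$ has relevance $\sigma_j(s_i)\in[0,1]$ to user $j$.

3. **Recommendation policy.** Each user receives a list of the $K\le n$ players whose items are most relevant to her. Ties are broken uniformly at random.

4. **User choice.** User $j$ values a listed item $s_i$ at $\sigma_j(s_i)+\varepsilon_i$ and picks the one of highest value. Her expected value is $\pi_j(\mathbf s)$. For $\beta>0$, the $\varepsilon_i$ are independent zero-mean Gumbel variables with distribution function $F(v)=\exp(-e^{-v/\beta-\gamma})$, where $\gamma$ is Euler's constant. The case $\beta=0$ is the limit in which there is no noise and the user breaks ties uniformly.

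5. **Player utilities.** Player $i$ earns
$$u_{ij}(\mathbf s)=\mathbb E\big[(\sigma_j(s_i)+\varepsilon_i)\,\mathbb I[j\text{ picks }i]\big]$$
from user $j$, and $u_i=\sum_j u_{ij}$ in total.

6. **Social welfare.** The welfare is $W=\sum_j\pi_j=\sum_i u_i$. We exclude games with $W\equiv0$, whose PoA would be $0/0$.

**Equilibrium concept.** The guarantee covers the following class, which includes all pure and mixed Nash equilibria.

**Definition 1.** A distribution $\alpha$ over profiles is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E_{\mathbf s\sim\alpha}[u_i(\mathbf s)]\ge\mathbb E_{\mathbf s\sim\alpha}[u_i(s_i',\mathbf s_{-i})]\qquad\text{for all } i \text{ and all } s_i'\in\mathcal S_i .$$

## 4. The Price of Anarchy Analysis

Efficiency is measured by comparing the best profile with the worst equilibrium.

**Definition 2 (PoA under CCE).**
$$\mathrm{PoA}(\mathcal G)=\frac{\max_{\mathbf s}W(\mathbf s)}{\min_{\alpha\in \mathrm{CCE}(\mathcal G)}\mathbb E_{\mathbf s\sim\alpha}[W(\mathbf s)]}.$$

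### 4.1 Matching Upper and Lower Bounds

For $\beta>0$, put
$$b=e^{1/\beta}-1,\qquad c=c(\beta,K)=\frac{(b+1)\log(b+K)}{(b+K)\big(\log(b+K)-\log K\big)},$$
and let $c(0,K)=1$, the limit as $\beta\to0$.

**Theorem 1 (Yao et al., 2023a).** *For every competing content creation game with $\beta\ge0$ and $K\ge1$,*
$$\mathrm{PoA}(\mathcal G)<1+\frac1{c(\beta,K)}.$$
*More precisely, whether or not the extrema in Definition 2 are attained, every profile $\mathbf s^*$ and every CCE $\alpha$ satisfy*
$$W(\mathbf s^*)<\Big(1+\frac1c\Big)\,\mathbb E_{\mathbf s\sim\alpha}[W(\mathbf s)].\tag{1}$$

The original paper complements this with the lower bound $\frac{n-1}{n}+\frac1{1+5\beta\log K}$, for $\beta\le1$, $n>2$ and $K\le\min\{n-1,e^{1/(5\beta)}\}$. A small perturbation of its example reaches the upper bound itself as $n\to\infty$.

**Theorem 2.** *Let $\beta>0$ and suppose that $(b+1)\log(b+K)\ge(b+K)\log K$, which holds whenever $K\le e^{1/(2\beta)}$. Then the supremum of $\mathrm{PoA}(\mathcal G)$ over games with parameters $(\beta,K)$ equals $1+1/c(\beta,K)$.*

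Theorem 2 is proved in Appendix C and is not needed for Theorem 1.

### 4.2 Implications for Learning Creators

Like the original argument, ours extends to approximate equilibria (see Appendix B).

**Corollary 1.** *If $\alpha$ satisfies the inequalities of Definition 1 up to an additive error $\eta$, then every profile $\mathbf s^*$ satisfies*
$$W(\mathbf s^*)\le\Big(1+\frac1c\Big)\mathbb E_{\mathbf s\sim\alpha}[W(\mathbf s)]+\frac{n\eta}{c}.$$

In particular, if each creator has regret at most $R(T)$ over $T$ rounds, this applies to the time-averaged play with $\eta=R(T)/T$.

### 4.3 Proof Highlights of Theorem 1

In the three lemmas below, $\beta>0$ and a user $j$ is fixed. The *weight* of item $s_i$ is
$$w_i=e^{\sigma_j(s_i)/\beta}\in[1,b+1].$$
The first lemma expresses all utilities through weights.

**Lemma 1 [Closed Forms].** *Given a list of total weight $Z$, a listed player $i$ earns $\beta\,\frac{w_i}{Z}\log Z\ge0$ from the user in expectation. Consequently $\pi_j=\beta\log Z$.*

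The second lemma is where $c$ enters. Suppose that an item of weight $1$, in a list of weight $y$, is replaced by an item of weight $1+x$. Then the new item earns at least $c$ times what the user gains.

**Lemma 2 [Payoff versus Gain].** *For $0<x\le b$ and $y\ge K$,*
$$\frac{x+1}{x+y}\log(x+y)\ \ge\ c\,\log\Big(1+\frac xy\Big).$$

Taking $x$ to be a deviator's excess over the last slot gives smoothness directly, one user at a time.

**Lemma 3 [Smoothness for One User].** *For all profiles $\mathbf s$ and $\mathbf s^*$,*
$$\sum_{i=1}^n u_{ij}(s_i^*,\mathbf s_{-i})\ \ge\ c\,\big(\pi_j(\mathbf s^*)-\pi_j(\mathbf s)\big),$$
*and the inequality is strict if $\pi_j(\mathbf s)>0$.*

Theorem 1 follows by summing over users and averaging over the equilibrium.

## 5. Conclusion and Future Work

The welfare guarantee for top-$K$ recommendation can be read from the last slot of each list. Any improvement for a user must come from items that beat that slot, and the creator of such an item can enter the list on her own and earn at least $c$ times her share of the improvement.

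**Open Question.** What is the exact worst-case PoA when the condition of Theorem 2 fails? In that range, our construction would need a negative number of mainstream users to match the upper bound.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1: Closed Forms

Since $F(v-\beta\log w)=F(v)^w$, the value $\beta\log w+\varepsilon$ has distribution function $F^w$, and its mean is $\beta\log w$. If item $i$ has value $v$, it is picked when all other listed values are below $v$, which has probability $F(v)^{Z-w_i}$. So player $i$ earns
$$\int v\,F^{Z-w_i}\,d(F^{w_i})=\frac{w_i}{Z}\int v\,d(F^Z)=\frac{w_i}{Z}\,\beta\log Z .$$
This is nonnegative because $Z\ge1$. Summing over the list gives $\pi_j=\beta\log Z$. ∎

### A.2 Proof of Lemma 2: Payoff versus Gain

Put $\rho=1+x/y$ and
$$f(x,y)=\frac{(x+1)\log(x+y)}{(x+y)\log\rho}.$$
Since $c=f(b,K)$, we must show that $f(x,y)\ge f(b,K)$. Write $f=A/M$, where
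$$A=\frac{(x+1)(x+y-1)}{x(x+y)}=1+\frac1x\cdot\frac{y-1}{x+y},$$
$$M=\frac{(x+y-1)\log\rho}{x\log(x+y)}=\frac{\int_0^1y^{-\theta}\rho^{-\theta}\,d\theta}{\int_0^1\rho^{-\theta}\,d\theta}.$$
The last equality uses $\int_0^1v^{-\theta}d\theta=\frac{v-1}{v\log v}$ at $v=\rho y=x+y$ and at $v=\rho$.

Replacing $(x,y)$ by $(b,K)$ weakly raises $x$ and $\rho$ and weakly lowers $y$. Hence $A$ can only decrease.

On the other hand, $M$ is the mean of the nonincreasing function $\theta\mapsto y^{-\theta}$ under the density on $[0,1]$ proportional to $\rho^{-\theta}$. Lowering $y$ with $\rho$ fixed raises this function. Raising $\rho$ with $y$ fixed moves mass toward $\theta=0$, where the function is largest. Formally, $\rho\,\partial M/\partial\rho=-\mathrm{Cov}(\theta,y^{-\theta})\ge0$, since an increasing and a nonincreasing function of $\theta$ have nonpositive covariance. Hence $M$ can only increase, and $f(x,y)\ge f(b,K)$. ∎

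### A.3 Proof of Lemma 3: Smoothness for One User

Let $Z$ be the total weight of the user's list under $\mathbf s$, and let $t\ge1$ be the smallest weight on it. Under $\mathbf s^*$, denote the weights by $w_i^*$ and fix a top-$K$ list $\mathcal T^*$, of total weight $Z^*$. For $i\in\mathcal T^*$, define the excess $x_i=\max\{w_i^*-t,0\}\in[0,b]$. Then
$$Z^*\le Kt+\sum_{i\in\mathcal T^*}x_i\le Z+\sum_{i\in\mathcal T^*}x_i.\tag{2}$$

Suppose that $x_i>0$ and that player $i$ alone deviates to $s_i^*$. Fewer than $K$ other items weigh more than $t$, so she is listed together with the $K-1$ heaviest other items. Their total weight $r$ satisfies $K-1\le r\le Z-t$. Thus $y=r+t$ lies in $[K,Z]$, and the new list weighs $x_i+y$. Using Lemma 1, then $t\ge1$, and then Lemma 2 with $y\le Z$, we get
$$\frac{u_{ij}(s_i^*,\mathbf s_{-i})}{\beta}=\frac{x_i+t}{x_i+y}\log(x_i+y)\ge\frac{x_i+1}{x_i+y}\log(x_i+y)\ge c\log\Big(1+\frac{x_i}{Z}\Big).\tag{3}$$
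All other deviation payoffs are nonnegative, so
$$\frac1{c\beta}\sum_{i=1}^n u_{ij}(s_i^*,\mathbf s_{-i})\overset{\text{(a)}}{\ge}\log\prod_{i\in\mathcal T^*}\Big(1+\frac{x_i}Z\Big)\overset{\text{(b)}}{\ge}\log\Big(1+\sum_{i\in\mathcal T^*}\frac{x_i}Z\Big)\overset{\text{(c)}}{\ge}\log\frac{Z^*}Z .$$
Here (a) sums (3), (b) expands the product, and (c) is (2). By Lemma 1, this is the claimed inequality.

For strictness, let $\pi_j(\mathbf s)>0$. Then $Z>1$, so $K>1$ or $t>1$. Consider a member $i$ of $\mathcal T^*$ with the smallest $w_i^*$.

- If $w_i^*<t$, then (2) is strict, and so is (c).
- If $w_i^*=t$, then after deviating she is listed with positive probability, on a list of weight at least $t+K-1>1$. She earns a positive amount although $x_i=0$, so (a) is strict.
- If $w_i^*>t$, then all $K$ excesses are positive. For $K>1$, (b) is strict. For $t>1$, (3) is strict, and so is (a). ∎

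### A.4 Proof of Theorem 1

When $\beta=0$, each user picks a uniformly random item of maximum relevance, and its creator earns that relevance. The expected utilities are then the same as for $(\beta,K)=(1,1)$, and $c(0,K)=1=c(1,1)$. So we may assume $\beta>0$. Since $W\ge0$ and $W\not\equiv0$, it suffices to prove (1) when $W(\mathbf s^*)>0$.

Write $\overline W=\mathbb E_{\mathbf s\sim\alpha}[W(\mathbf s)]$. Definition 1 summed over players and Lemma 3 summed over users give
$$\overline W\ \ge\ \mathbb E_{\mathbf s\sim\alpha}\Big[\sum_{i=1}^n u_i(s_i^*,\mathbf s_{-i})\Big]\ \ge\ c\,\big(W(\mathbf s^*)-\overline W\big).\tag{4}$$
In particular $\overline W>0$, so with positive probability some user has $\pi_j(\mathbf s)>0$. By Lemma 3, the second inequality in (4) is therefore strict. Rearranging gives (1), and taking the best profile and the worst CCE gives the PoA bound. ∎

## Appendix B. Proof of Corollary 1

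The second inequality in (4) holds for every distribution $\alpha$ and every $\mathbf s^*$. The first holds once $n\eta$ is added to its left side. Rearranging gives the claim. ∎

## Appendix C. Proof of Theorem 2

Put $D=\beta\frac{b+1}{b+K}\log(b+K)$, so that the hypothesis reads $D\ge\beta\log K$. If $K\le e^{1/(2\beta)}$, then $b+1\ge K^2$. This gives $\log(b+K)\ge2\log K$ and $\frac{b+1}{b+K}\ge\frac12$, so the hypothesis holds.

We adapt the example in Appendix D of Yao et al. (2023a) by giving popular content a small relevance to niche users. Take $n>K$ players, $n$ niche users and $N$ mainstream users, and let $\delta=1/n$. Each player $i$ has two items:

- a *generic* item, with relevance $1$ to mainstream users and $\delta$ to niche users;
- a *special* item, with relevance $1$ to niche user $i$ and $0$ to everyone else.

When all players choose generic items, each earns $W_0/n$, where
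$$W_0=N(1+\beta\log K)+n(\delta+\beta\log K).$$
A lone deviator is listed only for her own niche user, on a list of weight $z_n=b+1+(K-1)e^{\delta/\beta}$. She earns $D_n=\beta\frac{b+1}{z_n}\log z_n$, which tends to $D$ as $n\to\infty$. Let $N$ be the least nonnegative integer for which $W_0\ge nD_n$. Then the all-generic profile is a pure Nash equilibrium, and $W_0/n\to\max\{D,\beta\log K\}=D$.

Now let $n-K$ players switch to their special items. No user loses, because $K$ generic items remain. Each of the $n-K$ corresponding niche users gains
$$g_n=\beta\log(z_n/K)-\delta\ \longrightarrow\ \beta\log(1+b/K)=D/c.$$
The PoA of this finite game is therefore at least $1+(n-K)g_n/W_0$, which tends to $1+1/c$. Theorem 1 supplies the matching upper bound. ∎
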